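# LOCAL STABILITY OF THE ITERATIVE CONDITIONAL ESTIMATION OF GAUSSIAN MIXTURE MEANS AND THE CHOICE OF THE ORIGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The iterative conditional estimation (ICE) turns an estimator for complete data into an iteration for incomplete data. For the means of a Gaussian mixture with known proportions and variances, Pieczynski's ICE iteration has been identified with the Expectation-Maximization (EM) method. It is in fact a different iteration, which depends on the origin of the coordinates. We ask where the origin has to be for the true means to be locally stable.

On the line, with observed density $p$, stability survives all sufficiently fine splittings of the components if $yp'(y)<p(y)$ everywhere. It is destroyed by arbitrarily fine splittings if $yp'(y)>p(y)$ somewhere. If each mean is within two standard deviations of the origin, ICE with half steps converges locally to a root-$n$ consistent estimator, for any number of components. When the variances may differ, the constant 2 cannot be increased for any step size. For full steps we obtain a sufficient constant close to 1.48. In dimension two or more no positive constant works, even with identity covariances.

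*Index Terms*: Iterative conditional estimation, incomplete data, Gaussian mixture, generalized unimodality

## 1. INTRODUCTION

ICE, introduced in [9], estimates a parameter by repeatedly taking the conditional expectation of a complete-data estimator under the current parameter value. Pieczynski [10, 11] reduced its consistency to the convergence of a deterministic sequence. In [10, Section 4] he applied this to the means $m_i$ of a Gaussian mixture with known proportions and known variances $\sigma_i^2$. Local convergence is asserted there under the hypothesis $m_i^3<6\sigma_i^3\sqrt{2\pi}$, that is, $m_i<2.468\ldots\sigma_i$.

This hypothesis changes when the data are translated, although the statistical problem does not. The aim of this paper is to find out whether the origin really matters, and what the right condition is.

Section 2 gives a criterion in terms of the observed density alone. Section 3 shows that 2 is the sharp constant for half steps and for the existence of a root-$n$ consistent fixed point. In particular, the hypothesis of [10] does not ensure stability, even with absolute values. Section 4 shows that no such constant exists for multivariate data, and Section 5 compares ICE with EM. All the convergence results are local.

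## 2. STABILITY OF ICE

Let $(X_l,Y_l)$ be i.i.d., with $P[X_l=i]=\alpha_i>0$ for $i=1,\dots,k$. Given $X_l=i$, the variable $Y_l$ has the density $f_i$ of $N(m_i,\sigma_i^2)$. The components $f_i$ are always assumed distinct. Comparing their decay at $+\infty$ shows that they are linearly independent, even with polynomial coefficients. The observed density is $p=\sum\alpha_if_i$, and only $m=(m_1,\dots,m_k)$ is unknown. We write $f_i^\theta$ and $p^\theta$ when $m$ is replaced by a trial value $\theta$.

The complete-data estimator of [10], rewritten for $m_i$ instead of $\alpha_im_i$, is $(n\alpha_i)^{-1}\sum_l 1_{[X_l=i]}Y_l$. The ICE map and its deterministic version are

$$\Phi_{n,i}(\theta)=\frac1n\sum_{l=1}^nY_l\frac{f_i^\theta(Y_l)}{p^\theta(Y_l)},\qquad \Phi_i(\theta)=\int y\,\frac{f_i^\theta}{p^\theta}\,p\,dy. \tag{1}$$

We allow a step size $t\in(0,1]$:

$$\theta^{q+1}=(1-t)\theta^q+t\,\Phi(\theta^q). \tag{2}$$

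The iteration of [10] is the case $t=1$. The case $t=1/2$ is also an ICE iteration, for $2n$ pairs of which $n$ are entirely unobserved.

We have $\Phi(m)=m$. Put $A=I-D\Phi(m)$.

- The mixture is **$t$-stable** if $|1-t\lambda|<1$ for every eigenvalue $\lambda$ of $A$. Then (2) converges geometrically to $m$ from all nearby points.
- The mixture is **unstable** if $\det A<0$. Then $A$ has a negative eigenvalue, so $m$ is an unstable fixed point of (2) for every $t$.

An **$\varepsilon$-refinement** of the mixture replaces each $f_i$ by one or several Gaussian components. Their means and variances are within $\varepsilon$ of those of $f_i$, and their proportions add up to $\alpha_i$. Their number is not restricted.

**Theorem**

*(i) If $yp'(y)\le p(y)$ for all $y$, the mixture is $t$-stable for all sufficiently small $t$.*

*(ii) If $yp'(y)<p(y)$ for all $y$, and the mixture is $t$-stable for a given $t\in(0,1]$, then there exists $\varepsilon>0$ such that all its $\varepsilon$-refinements are $t$-stable.*

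*(iii) If $yp'(y)>p(y)$ for some $y$, then the mixture has an unstable $\varepsilon$-refinement for every $\varepsilon>0$.*

We first collect some identities. Since $\Phi_i(\theta)-\theta_i=\int y\,(f_i^\theta/p^\theta)(p-p^\theta)\,dy$, differentiation at $m$ gives

$$A_{ij}=\alpha_jB(f_i,f_j),\qquad B(g_1,g_2)=-\int\frac{y\,g_1g_2'}{p}\,dy. \tag{3}$$

Thus $\det A$ has the sign of the determinant of $B$ on the span of the components. This sign does not depend on the basis. If $g$ is a combination of the $f_i$ with complex polynomial coefficients, integration by parts gives

$$2\operatorname{Re}B(g,\bar g)=\int|g|^2\,\frac{p-yp'}{p^2}\,dy. \tag{4}$$

Let $E_j$ denote expectation under $f_j$, and let $U_j=-yf_j'/f_j=y(y-m_j)/\sigma_j^2$. Then $E_jU_j=1$ and

$$p-yp'=\sum_j\alpha_j(1+U_j)f_j,\qquad 1+U_j=\frac{(y-m_j/2)^2}{\sigma_j^2}+1-\frac{m_j^2}{4\sigma_j^2}. \tag{5}$$

Give $\mathbb C^k$ the inner product $\langle u,v\rangle=\sum\alpha_ju_j\bar v_j$. The adjoint $A^*$ has the same eigenvalues as the real matrix $A$. Suppose that $A^*u=\lambda u$ with $\|u\|=1$, and put

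$$h=\frac{\sum_j\alpha_ju_jf_j}{p},\qquad N=\int|h|^2p\,dy>0,\qquad W=\int|h|^2(p-yp')\,dy.$$

Since $(A^*u)_j=B(hp,f_j)$, formulas (3) and (4) give

$$\lambda u_j=E_j[U_jh],\qquad 2\operatorname{Re}\lambda=W. \tag{6}$$

Finally, fix a Gaussian density $f$, and let $z$ be $y$ standardized under $f$. All Gaussian densities $\gamma$ with parameters close enough to those of $f$ satisfy

$$|\gamma^{(l)}(y)|\le C_le^{-0.4z^2}\quad(l\ge0),\qquad \gamma(y)\ge c\,e^{-0.6z^2}. \tag{7}$$

Put $\|g\|_f=\sup_y e^{0.4z^2}(|g|+|g'|)$, and let $\mathcal P_r$ be the space of real polynomials of degree at most $r$. The next lemma gives spaces that can be approached by splitting one component.

**Lemma**

*Let $r\ge2$. Let $G$ be either $\mathcal P_r$, or a hyperplane of $\mathcal P_r$ that contains $\mathcal P_1$ but not $\mathcal P_2$. For small $\delta>0$ there are $\dim G$ distinct Gaussian densities, with parameters within $O(\delta)$ of those of $f$, whose span contains, for each $P\in G$, a function $g$ with $\|g-Pf\|_f=O(\delta)$.*

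*Proof.* We may take $f$ standard. Let $H_n$ be the Hermite polynomials, defined by $H_nf=(-1)^nf^{(n)}$. Let $\gamma_{x,\tau}$ be the density of $N(x,1+\tau)$, and define $v_n$ by $e^{x\xi+\tau\xi^2/2}=\sum v_n(x,\tau)\xi^n$. We have $\partial_x\gamma=-\gamma'$ and $\partial_\tau\gamma=\gamma''/2$. For $x=O(\delta)$ and $\tau=O(\delta^2)$, Taylor's formula and (7) therefore give

$$\gamma_{x,\tau}=\sum_{n=0}^rv_n(x,\tau)H_nf+O(\delta^{r+1})$$

in the norm $\|\cdot\|_f$. We choose a curve $\tau(x)$ along which $\sum_{n\le r}v_nH_n$ belongs to $G$.

If $G=\mathcal P_r$, take $\tau(x)=0$, $J=\{0,\dots,r\}$, $P_n=H_n$ and $\kappa_n=1/n!$.

Otherwise $G$ has a basis $P_n=H_n+c_nH_2$, indexed by $J=\{0,\dots,r\}\setminus\{2\}$, with $c_0=c_1=0$. Since $v_2=(x^2+\tau)/2$, the implicit function theorem solves $v_2=\sum_{n=3}^rc_nv_n$ by a curve $\tau(x)=-x^2+O(x^3)$. Along this curve,

$$v_n=\kappa_nx^n+O(x^{n+1}),\qquad \kappa_n=H_n(1)/n!.$$

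These $\kappa_n$ are nonzero for $n\in J$. This is clear for $n\le1$. For $n\ge3$, take an odd prime dividing $n(n-1)$ and write

$$H_n(1)=\sum_{0\le l\le n/2}(-1)^l\,2^{-l}\,\frac{n!}{(n-l)!}\binom{n-l}{l}.$$

All the terms are integers, and those with $l\ge1$ are divisible by this prime. The first term is 1, so the sum is not zero.

In both cases we obtain, for $j=1,\dots,|J|$,

$$\gamma_{j\delta,\tau(j\delta)}=\sum_{n\in J}\big(\kappa_nj^n+O(\delta)\big)\,\delta^nP_nf+O(\delta^{r+1}).$$

The matrix $(\kappa_nj^n)$ is invertible, because a nonzero polynomial with at most $|J|$ monomials has fewer than $|J|$ positive roots. Inverting the system and dividing by $\delta^n$ gives $P_nf+O(\delta)$ for each $n\in J$. ∎

*Proof of the theorem.*

(i) The function $h$ is analytic and not identically zero, and $p-yp'$ is positive near 0. Hence $W>0$. By (6), every eigenvalue has positive real part, which proves (i).

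(ii) There is $c>0$ such that, for small $\varepsilon$, the density $\tilde p$ of every $\varepsilon$-refinement satisfies $\tilde p-y\tilde p'\ge c\tilde p$. This follows from (5) outside a fixed interval, and from uniform convergence on that interval.

Suppose that a sequence of $\varepsilon$-refinements, with $\varepsilon\to0$, is not $t$-stable. Each has an eigenpair $(\lambda,u)$ as above with $|1-t\lambda|\ge1$. By (6),

$$0<cN\le W=2\operatorname{Re}\lambda\le|\lambda|^2.$$

Let $\tilde f_j$ and $\tilde f_l$ be two components replacing the same $f_i$. By (6), the Cauchy–Schwarz inequality and (7),

$$|\lambda|\,|u_j-u_l|\le N^{1/2}\Big(\int\frac{y^2(\tilde f_j'-\tilde f_l')^2}{\tilde p}\,dy\Big)^{1/2}\le C\varepsilon N^{1/2}.$$

Hence $|u_j-u_l|=O(\varepsilon)$, uniformly in the number of components.

Each group of components has the fixed total proportion $\alpha_i$, so the entries of $u$ are bounded. Along a subsequence, the entries in group $i$ tend uniformly to a number $u_i^0$, and $u^0\in\mathbb C^k$ is a unit vector. The functions $h$ are bounded by $\max|u_j|$ and converge pointwise to $\sum\alpha_iu_i^0f_i/p$. Passing to the limit in the first identity of (6), we find that $\lambda$ tends to some $\lambda_0$, and that $A^*u^0=\lambda_0u^0$ for the original mixture. Since $|1-t\lambda_0|\ge1$, this contradicts its $t$-stability.

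(iii) We find a space on which $B$ has negative determinant, and then approach it by the span of a refinement.

*Step 1: a negative subspace.* By (4), the quadratic form $P\mapsto B(Pf_1,Pf_1)$ extends continuously to $L^2((1+y^2)f_1\,dy)$, in which polynomials are dense. The extension is negative definite on the functions supported in an interval where $yp'>p$. Therefore, for some $r\ge2$, there is a space $E\subset\mathcal P_rf_1$ of dimension $k+2$ on which $B(g,g)<0$ for $g\ne0$. Put

$$V_0=\operatorname{span}(f_2,\dots,f_k),\qquad V=V_0\oplus\mathcal P_rf_1.$$

*Step 2: we may assume that $B$ is nondegenerate on $V$.* Replace $m$ by $sm$, and let $D(s)$ be the determinant of $B$ in the basis $f_2,\dots,f_k,f_1,yf_1,\dots,y^rf_1$.

The function $D$ is analytic on $(0,\infty)$. Indeed, for complex $s$ near $s_0>0$, a single component dominates $p$ in each tail, uniformly in $s$. On a bounded interval, $p$ stays close to its positive value at $s_0$. Thus $|p|\ge c\max_i|f_i|$, and the integrands are holomorphic in $s$ with a common integrable bound.

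For small $s$, (4) and (5) show that the symmetric part of $B$ is positive definite, so $D(s)\neq0$. Hence $D(s)\ne0$ for some $s$ arbitrarily close to 1. Such a change of the means preserves Step 1 and can be included in the refinement.

*Step 3: a negative determinant.* The space $V_0\oplus\mathcal P_1f_1$ has dimension $k+1$. So there is a nonzero $e\in E$ such that $B(e,\cdot)$ vanishes on it. The kernel of $B(e,\cdot)$ in $V$ is then $V_0\oplus\mathcal Hf_1$, where $\mathcal H$ is a hyperplane of $\mathcal P_r$ containing $\mathcal P_1$. In a basis of this kernel completed by $e$,

$$\det B|_V=B(e,e)\,\det B|_{V_0\oplus\mathcal Hf_1}.$$

The two determinants are nonzero and have opposite signs. This remains true if $\mathcal H$ is moved slightly, so we may assume that it contains $\mathcal P_1$ but not $\mathcal P_2$. Let $G$ be the one of $\mathcal P_r$ and $\mathcal H$ for which $B$ has negative determinant on $V_0\oplus Gf_1$.

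*Step 4: the refinement.* Replace $f_1$ by the densities of the lemma, sharing $\alpha_1$ equally among them. Let $g_n$ be the approximations of $P_nf_1$. As $\delta\to0$, the matrix of the new form $\tilde B$ on the family $(f_2,\dots,f_k,(g_n)_{n\in J})$ tends to a matrix of $B$ on $V_0\oplus Gf_1$. Dominated convergence applies because of (7), and because $f_j+|f_j'|\le C(1+|y|)\tilde p$ for $j\ge2$.

For small $\delta$ this matrix has negative determinant. The family is then a basis of the span of the new components, and (3) shows that the refinement is unstable. ∎

The condition $yp'\le p$ says that $p(y)/|y|$ does not increase as $y$ moves away from 0. This is 2-unimodality about the origin, in the sense of Olshen and Savage [8]. It involves only the law of the observations, so it can guide the choice of the origin. For example, if $p$ is unimodal, the strict inequality holds once the origin is placed at the mode. Centering does not always suffice: the inequality fails at $y=3/2$ for $\frac12N(-3,1)+\frac12N(3,1)$.

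## 3. A SHARP BOUND ON THE COMPONENT MEANS

We now look for a hypothesis of the form used in [10]. Put $\rho=\max_i|m_i|/\sigma_i$. For a standard Gaussian variable $Z$ and $|\mu|<2$, let

$$v(\mu)=E\big[(1+Z^2+\mu Z)^{-1}\big].$$

This function is even and strictly convex, with $v(0)<1$ and $v(\mu)\to\infty$ as $\mu\to2$. Let $\rho_*$ be the unique positive solution of $v=1$. Numerically, $\rho_*\approx1.48$.

**Proposition 1**

*(i) Every mixture with $\rho\le2$ is $t$-stable for all $t\le1/2$.*

*(ii) Every mixture with $\rho<\rho_*$ is $t$-stable for all $t\le1$.*

*(iii) Let $f$ be the density of $N(a,\sigma^2)$. If $|a|<2\sigma$, all mixtures whose components have parameters in a certain neighbourhood of $(a,\sigma^2)$ are 1-stable, whatever the number of components and their proportions. If $|a|>2\sigma$, every such neighbourhood contains the components of an unstable mixture.*

*(iv) For every $R>2$, there are mixtures with $\rho<R$ and $\det A<0$, and mixtures with $\rho<R$ and $\det A=0$.*

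*Proof.* Let $(\lambda,u)$ be an eigenpair as in (6).

(i) By (5), $1+U_j\ge0$. Since $\sum_j\alpha_j\bar u_jE_j[h]=N$, formula (6) gives

$$\lambda+N=\sum_j\alpha_jE_j\big[(1+U_j)\,h\,\bar u_j\big].$$

We apply the Cauchy–Schwarz inequality with the weights $\alpha_j(1+U_j)f_j$. As $E_j[1+U_j]=2$ and $\|u\|=1$,

$$|\lambda+N|^2\le2W=4\operatorname{Re}\lambda.$$

Thus $\operatorname{Re}\lambda\ge0$. Since $N>0$, it follows that $|\lambda|^2<4\operatorname{Re}\lambda$. This gives $|1-t\lambda|<1$ for $0<t\le1/2$.

(ii) We have $U^2/(1+U)=U-1+1/(1+U)$. Hence $E_j[U_j^2/(1+U_j)]=v(m_j/\sigma_j)\le v(\rho)<1$. By the Cauchy–Schwarz inequality, and because $W>0$,

$$|\lambda|^2=\sum_j\alpha_j\big|E_j[U_jh]\big|^2\le v(\rho)\,W<2\operatorname{Re}\lambda.$$

This gives $|1-t\lambda|<1$ for $0<t\le1$.

(iii) The one-component mixture $p=f$ has $A=1$, so it is 1-stable. By (5), the minimum of $1-yp'/p$ is $1-a^2/(4\sigma^2)$. Parts (ii) and (iii) of the theorem apply.

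(iv) Part (iii), with $2<a/\sigma<R$, gives an unstable mixture with $\rho<R$. Multiply its means by $s\in(0,1]$. The components stay distinct, and $\det A$ is continuous in $s$. It is negative at $s=1$, and positive for small $s$ by (i). So it vanishes in between. ∎

Taking $R=2.4$ gives unstable mixtures with $|m_i|^3<6\sigma_i^3\sqrt{2\pi}$ for all $i$. The argument for Proposition 2 of [10] estimates only diagonal entries of $D\Phi(m)$, and these do not control the eigenvalues.

The following standard argument carries the results over to samples.

**Proposition 2**

*(i) Suppose that the mixture is $t$-stable. There is a neighbourhood $\mathcal V$ of $m$ in which, almost surely for large $n$, $\Phi_n$ has a unique fixed point $\hat m_n$. The sample version of (2) converges to $\hat m_n$ from every point of $\mathcal V$, at a geometric rate independent of $n$. Moreover, $\hat m_n\to m$ almost surely, and $\sqrt n(\hat m_n-m)$ is asymptotically Gaussian.*

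*(ii) Suppose that $\det A=0$ and $r_n=o(n^{-1/4})$. Then, with probability tending to 1, $\Phi_n$ has no fixed point within distance $r_n$ of $m$.*

*Proof.* Each derivative of $yf_i^\theta/p^\theta$ in $\theta$ is bounded by a polynomial in $y$, locally uniformly in $\theta$. By the uniform law of large numbers, $\Phi_n\to\Phi$ almost surely in $C^2$ on compact sets.

(i) Choose a norm in which $\|I-tA\|<1$. Choose a closed ball $\mathcal V$ around $m$ on which the derivative of the map (2) has norm less than some $\kappa<1$. For large $n$ the sample map is a $\kappa$-contraction of $\mathcal V$ into itself, and its fixed point tends to $m$. Taylor's formula gives $(A+o(1))(\hat m_n-m)=\Phi_n(m)-m$, and the central limit theorem applies.

(ii) Take $c\ne0$ with $c^TA=0$, and put $\psi_n(\theta)=c^T(\Phi_n(\theta)-\theta)$. Its gradient at $m$ is $O_P(n^{-1/2})$, and its second derivatives near $m$ are $O_P(1)$. Hence

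$$\sqrt n\,\psi_n(\theta)=\sqrt n\,\psi_n(m)+o_P(1)$$

uniformly for $\|\theta-m\|\le r_n$. The right side tends in law to a centered Gaussian variable whose variance is that of $Y\sum c_if_i(Y)/p(Y)$. This variance is positive, since the function vanishes at 0 but not identically. So, with probability tending to 1, $\psi_n$ has no zero in the ball. ∎

In case (i), ICE started in $\mathcal V$ is consistent for every number of iterations $q(n)\to\infty$. The general theorem of [10] provides only one suitable sequence $q(n)$.

The fixed points do not depend on $t$. Hence 2 is exactly the largest $R$ such that the ICE equation $\Phi_n(\theta)=\theta$ has a root-$n$ consistent solution for every mixture with $\rho\le R$.

## 4. MULTIVARIATE MIXTURES

Let now $f_i$ be the density of $N(m_i,I_d)$ on $\mathbb R^d$. Formula (1) and the definitions are unchanged, and $A$ has the $d\times d$ blocks

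$$A_{ij}=-\alpha_j\int y\,f_i\,(\nabla f_j)^T/p\,dy.$$

Proposition 1 (i) has no analogue here, however close to the origin the means are.

**Proposition 3**

*Let $d\ge2$ and $a\in\mathbb R^d\setminus\{0\}$. Let $k\ge5$ be odd, with $k|a|^2>8$. For any positive proportions $\alpha_1,\dots,\alpha_k$, there are distinct means arbitrarily close to $a$ for which the mixture is unstable.*

*Proof.* After a rotation, $a=(\mu,0,\dots,0)$. We place the means in the plane of the first two coordinates. By symmetry, each further coordinate contributes to $A$ a separate diagonal block $(\alpha_j\int f_if_j/p)_{i,j}$, whose determinant is positive. So we may take $d=2$. We identify $x\in\mathbb R^2$ with $\xi=x_1+\mathrm ix_2$, and $\mathcal P_r$ now refers to two variables.

*Step 1: a limiting form.* Take $m_j=a+\delta\zeta_j$, where the $\zeta_j$ lie on the unit circle and tend to the $k$ different $k$-th roots of unity as $\delta\to0$. For $u\in(\mathbb R^2)^k$, put

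$$L_uF=\sum_ju_j\cdot\nabla F(\zeta_j),\qquad \Lambda_uF=L_u\big(F(\delta\,\cdot)\big).$$

With $\gamma$ the standard Gaussian density, let

$$K(x,x')=\int\frac{e^{x\cdot y}\gamma(y-a)\,\gamma(y-a-x')}{p(y)}\,dy.$$

The mixed derivative $\nabla_x\nabla_{x'}^TK$ at $(\delta\zeta_i,\delta\zeta_j)$ equals $A_{ij}/\alpha_j$ times a positive factor depending only on $i$. Thus $\det A$ has the sign of the determinant of the form $(u,u')\mapsto(\Lambda_u\otimes\Lambda_{u'})K$. As $\delta\to0$, $K$ tends to $\exp(x\cdot(a+x')+|x|^2/2)$, locally uniformly with all its derivatives.

Say that a polynomial $P$ is *reached* if, for a suitable $u=u(\delta)$ and all smooth $F$,

$$|\Lambda_uF-P(\partial)F(0)|\le C\delta\,\|F\|_{C^{k+1}},$$

the norm being taken on the unit disc. On the vectors that reach $P$ and $Q$, the form tends to

$$B_0(P,Q)=P(\partial)\big[Q(x)\,e^{\mu x_1+|x|^2/2}\big]_{x=0}.$$

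It suffices to reach $2k$ polynomials on which the matrix of $B_0$ has negative determinant.

*Step 2: $2k-1$ polynomials of low degree.* Put $r=(k+1)/2$ and $s(x)=|x|^2-1$. Every $L_u$ vanishes on $\mathcal N=\mathbb R+s^2\mathcal P_{r-4}$, where $\mathcal P_{-1}=\{0\}$. This space has codimension $4r-3=2k-1$ in $\mathcal P_r$. Modulo $\mathcal N$, every element of $\mathcal P_r$ can be written, with $\vartheta$ the polar angle, as

$$\sum_{0<|l|\le r}a_l|x|^{|l|}e^{\mathrm il\vartheta}+s\sum_{|l|\le r-2}b_l|x|^{|l|}e^{\mathrm il\vartheta}.$$

On the unit circle its angular derivative is $\sum \mathrm i\,l\,a_le^{\mathrm il\vartheta}$ and its radial derivative is $\sum(|l|a_l+2b_l)e^{\mathrm il\vartheta}$, absent coefficients being zero.

Suppose that both vanish at the $k$-th roots of unity. The only frequencies that coincide modulo $k$ are $r$ and $1-r$, and their opposites. So $a_l=b_l=0$ for $|l|\le r-2$. We also get $ra_r\pm(r-1)a_{1-r}=0$ with both signs, and likewise for the opposite pair. All the coefficients therefore vanish.

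By duality, $u\mapsto L_u|_{\mathcal P_r}$ maps onto the annihilator of $\mathcal N$ when the $\zeta_j$ are the roots of unity. For nearby $\zeta_j$ on the circle it is still onto, with a bounded right inverse.

The elements of this annihilator have the form $F\mapsto R(\partial)F(0)$ with $R\in\mathcal P_r$. By elimination, choose a basis $R_1,\dots,R_{2k-1}$ whose homogeneous parts of lowest degree, $Q_1,\dots,Q_{2k-1}$, are linearly independent. For each $l$, take a bounded $u$ representing $R_l$. By Taylor's formula, $\delta^{-\deg Q_l}u$ reaches $Q_l$.

*Step 3: one more polynomial.* Put $T_l=\operatorname{Im}\xi^l$, and fix a real $c$. We choose the $\zeta_j$ so that $T=T_k+cT_{k-1}$ is reached. Let

$$\eta=\frac{c\,\delta}{2(k-1)},\qquad b(\xi)=\xi^{k-1}\,\frac{\xi+\eta}{1+\eta\xi}.$$

For small $\delta$, $b$ is a Blaschke product of degree $k$. Let the $\zeta_j$ be the solutions of $b=1$. They lie on the unit circle and tend to the roots of unity. With $\beta_j=1/|b'(\zeta_j)|$, comparison of the residues and of the values at 0 and $\infty$ gives

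$$\frac{1+b(\xi)}{1-b(\xi)}=\sum_j\beta_j\,\frac{\zeta_j+\xi}{\zeta_j-\xi}. \tag{8}$$

Expanding at 0, we find that $\sum_j\beta_j\zeta_j^{\pm l}$ equals 0 for $1\le l\le k-2$, equals $\eta$ for $l=k-1$, and equals $1-\eta^2$ for $l=k$.

Take the tangent vectors $u_j=\mathrm i\beta_j\zeta_j$. Then $L_u(\xi^l\bar\xi^{\,l'})=\mathrm i(l-l')\sum_j\beta_j\zeta_j^{l-l'}$. Consequently, for $F\in\mathcal P_k$,

$$2^{k-1}(k-1)!\;L_uF=\big[(1-\eta^2)\,T_k(\partial)+c\,\delta\,T_{k-1}(\partial)\big]F(0).$$

Thus $2^{k-1}(k-1)!\,\delta^{-k}u$ reaches $T$.

*Step 4: the sign.* We have $B_0(P,Q)=0$ whenever every monomial of $Q$ has degree greater than $\deg P$. On homogeneous polynomials of one degree, $B_0$ is the positive definite product $P(\partial)Q$. Order the $Q_l$ by degree and put $T$ last. Since $\deg Q_l\le r<k-1$, the matrix of $B_0$ is block triangular, and its determinant has the sign of $B_0(T,T)$.

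Using $T_l(\partial)T_l=2^{l-1}l!$ and $\partial_1T_k=kT_{k-1}$, we obtain

$$B_0(T,T)=2^{k-2}(k-1)!\,\big(2k+ck\mu+c^2\big).$$

For $c=-k\mu/2$ the last factor is $2k-k^2\mu^2/4$, which is negative because $k\mu^2>8$. ∎

## 5. ICE AND EM

Delmas [4] showed that, in exponential families, EM can be obtained as a particular case of ICE. The iteration (1) is not such a case, contrary to a remark in [10, Section 5]. Writing $w_i=\alpha_if_i^\theta/p^\theta$, the two updates are

$$\text{EM: }\ \frac{\sum_lY_lw_i(Y_l)}{\sum_lw_i(Y_l)},\qquad\qquad\text{ICE: }\ \frac{\sum_lY_lw_i(Y_l)}{n\alpha_i}.$$

The denominators have the same expectation at $\theta=m$, but not the same derivative.

For EM, the matrix corresponding to $A$ is the ratio of observed to complete information [5]. Its eigenvalues lie in $(0,1]$ for every mixture considered here. So EM is locally stable in all our unstable examples, and the Fisher information is nonsingular in the examples with $\det A=0$.

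Much more is known about EM and its gradient variant, including quantitative basins of attraction [1, 14] and global convergence in certain models [13, 15]. These results do not apply to (1). Sinkhorn EM [7] also uses the denominator $n\alpha_i$, but it first modifies the posterior probabilities so that they have this sum. To our knowledge, [10] is the only earlier analysis of (1).

Several classical tools enter the proofs. The heat equation used in the lemma is the known source of degeneracy in location-scale Gaussian mixtures [6]. The fact that $H_n(1)\ne0$ for $n\ge3$ also follows from Schur's irreducibility results [12]. Passing to homogeneous parts of lowest degree as points coalesce is an idea of de Boor and Ron [2]. Formula (8) is the finite case of Clark's measures [3].

## 6. CONCLUSION

We studied how the origin affects the local behaviour of ICE for Gaussian means with known proportions and variances. On the line, apart from the case of equality, 2-unimodality of the observed density decides whether stability survives fine splittings of the components. The bound $|m_i|\le2\sigma_i$ is sharp for local convergence with half steps and for the existence of a root-$n$ consistent fixed point. No bound of this kind exists in higher dimension.

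Two constants are not determined here. For full steps, the threshold is exactly 2 for mixtures close to a single Gaussian, but over all mixtures we have shown only that it lies in $[\rho_*,2]$. For univariate mixtures with a common variance, our sufficient conditions hold, but the proof of sharpness does not apply.
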